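# On the Order-Optimality of Coded Caching with Adversarial Request Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayak, Reddy and Karamchandani introduced adversarial regret for coded caching. Their oracle stores equal fractions of one subset of the files, a structure that is order-optimal for i.i.d. requests. We ask whether it remains order-optimal for arbitrary request patterns, and what should replace it if not. With $K$ users, we show that this oracle can lose a factor of exactly $K$, and that it is NP-hard to compute. We then prove that every placement, coded or not, is matched within a factor of 4 by one layered uncoded placement on all request patterns simultaneously. Finally, we give a polynomial-time online policy whose regret against the best layered placement is at most $3K\sqrt{MT}$, for cache size $M$ and horizon $T$. This order is optimal among policies with uncoded placement. Up to this additive term, which is independent of the number of files, the policy matches the subset oracle. Up to the same term, it is within a factor of 4 of every static scheme that knows the patterns in advance.

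## I. Introduction

Content delivery networks reduce peak traffic by storing data near users. Maddah-Ali and Niesen [2], [3] showed that caches behind a broadcast link give a second benefit: a single coded transmission can serve many different requests.

The best placement depends on the requests, and constant-factor optimality has been proved for several request models. These include worst-case and uniform requests [4], [5], i.i.d. requests with known popularity [6], [7], popularity levels with fixed numbers of users [8], and a slowly changing catalog [9]. Learning an unknown i.i.d. popularity is studied in [10], [11]. For caching without coded delivery, optimal adversarial regret is well understood [12]–[14].

Nayak, Reddy and Karamchandani [1] brought the adversarial setting to coded caching. In each slot their adversary chooses a *request pattern*, which lists how many users request each file. Since the best static scheme is unknown, they restrict both the policy and the oracle to selecting a subset of stored files. They motivate this restriction by the i.i.d. result of [7]. Their policy has $\mathcal O(\sqrt T)$ regret. However, it minimizes over all feasible subsets in every slot, and its regret bound is exponential in the number of files.

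An adversary can correlate the requests within a slot, so [7] does not apply. We therefore ask: *is subset selection still order-optimal, and can any efficient online policy be order-optimal on every sequence of patterns?*

### Novelty and Contributions

The first answer is no (Theorem 4), and the second is yes (Corollary 1). The main step is Theorem 1, a converse that holds pattern by pattern. To our knowledge, it gives the first constant-factor characterization for arbitrarily correlated requests from exchangeable users. Theorems 2 and 3 determine the regret against layered placements. Theorem 5 shows that, unless NP = RP, an efficient no-regret policy must leave the class of [1].

Several ingredients are borrowed:

- Layered placements are the variables optimized in [15] for known i.i.d. popularity.
- Our delivery uses the code of [16], together with the idea of ignoring some cached copies of a bit [17].
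- Lemma 2 is the sequential converse of [5].
- Telescoping with Han's inequality [18] comes from multilevel diversity coding [19]. Related subset entropy inequalities are applied to caching in [4], [8].
- Mirror descent is applied to caching in [14], and shifted entropies appear in [20].

The new step in the converse is a greedy procedure that extracts caching probabilities from the entropies of an arbitrary placement, without reference to any popularity.

## II. Problem Formulation

A server holds $N$ independent uniform files $W_1,\dots,W_N$ of $F$ bits each and broadcasts to $K$ users. Each user has a cache of $MF$ bits, where $M\in[N]$. Rates and entropies are measured in units of $F$ bits. As in [1], achievable rates ignore terms that vanish as $F\to\infty$. Our converses hold for every $F$.

In each of $T$ slots, the users reveal a request profile $d\in[N]^K$. Its pattern $x$ counts the requests for each file, and $A(x)$ is the set of requested files. We write $A_t=A(x_t)$.

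A placement $Z=(Z_1,\dots,Z_K)$ consists of arbitrary $MF$-bit functions of the library. Let $R(Z,d)$ be the least rate of a message from which every user $k$ recovers $W_{d_k}$ using $Z_k$. Let $R(Z,x)$ be its average over the profiles with pattern $x$. The *unrestricted oracle* pays

$$C^*=\inf_{F,Z}\sum_{t=1}^T R(Z,x_t).$$

This oracle knows all the patterns, but not which user makes which request. Using the worst profile in place of the average would only increase $C^*$.

A policy of [1] selects $S\subseteq[N]$ with $|S|\ge M$. Each user caches a random fraction $p=M/|S|$ of every file in $S$. If $x(S)$ requests fall in $S$, the rate is [1, Prop. 1]

$$\rho^{\rm sub}(S,x)=|A(x)\setminus S|+\sum_{i=1}^{x(S)}(1-p)^i. \tag{1}$$

The *subset oracle* pays $C^{\rm sub}=\min_S\sum_t\rho^{\rm sub}(S,x_t)$. We use the following larger class.

1) **Placement phase:** A *layered placement* is a point of

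$$\mathcal P=\Big\{a\in\mathbb R_{\ge0}^{N\times K}:\ \sum_j a_{n,j}\le1\ \ \forall n,\quad \sum_{n,j}j\,a_{n,j}\le KM\Big\}.$$

A fraction $a_{n,j}$ of file $n$ forms its layer $j$. This layer is cut into $\binom Kj$ equal pieces, and each set of $j$ users stores one piece. The rest of the file forms layer 0 and is not cached.

2) **Delivery phase:** After seeing the requests, the server takes two steps.

**Demotion:** It may treat any part of layer $j$ as belonging to a layer $j'<j$ for the current slot. To do so, it divides that part of each piece equally among the $j'$-subsets of the users holding the piece. The caches do not change.

**Coded transmission:** It serves each layer separately. Put $c_{i,j}=\binom{K-i}{j}/\binom Kj$. By [16, Eq. (3)], all requests for $m$ distinct unit-size files placed in layer $j$ can be served at rate

$$\frac{\binom K{j+1}-\binom{K-m}{j+1}}{\binom Kj}=\sum_{i=1}^m c_{i,j}. \tag{2}$$

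Users who want none of these files are assigned one of them arbitrarily. The server applies (2) to equal slices of all requested files with data left in the layer, and repeats until the layer is exhausted.

For a requested set $A$, let $\mathcal W_A$ be the set of arrays

$$w_{n,j}=\sum_{i=1}^{|A|}P^j_{n,i}(1-c_{i,j}),\qquad n\in A,\ j\in[K],$$

where $P^1,\dots,P^K$ are doubly stochastic matrices. Let $\mathcal G_A$ consist of the $\gamma\in[0,1]^{N\times K}$ that vanish outside the rows in $A$ and, for some $w\in\mathcal W_A$, satisfy $\gamma_{n,j}\ge w_{n,j'}$ for all $n\in A$ and $j'\le j$.

**Proposition 1.** *With the best demotion, the above delivery has rate*

$$\rho(a,A)=|A|-\min_{\gamma\in\mathcal G_A}\langle\gamma,a\rangle. \tag{3}$$

*A best demotion and a minimizing $\gamma$ can be found by linear programs of size polynomial in $K$.*

The *layered oracle* pays $C^{\rm lay}=\min_{a\in\mathcal P}\sum_t\rho(a,A_t)$.

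To cover restricted switching, we divide the horizon into given periods of lengths $l_1,\dots,l_L$. Caches may change only between periods. Put $Q=\sum_i l_i^2$, so that unrestricted switching has $Q=T$.

Section III describes the algorithm, Section IV states the results, and Section V concludes. All proofs are in the Appendix.

## III. Our Proposed Algorithm

By (3), the rate is convex in $a$. We run mirror descent with $\pi_j=2^{-j}$ and the Bregman divergence

$$D(a,a')=\sum_{n,j}\Big[(a_{n,j}+\pi_j)\ln\frac{a_{n,j}+\pi_j}{a'_{n,j}+\pi_j}-a_{n,j}+a'_{n,j}\Big].$$

**Algorithm 1** (layered online coded caching)

1. Set $a=0$ and $\eta=\sqrt{M/Q}$.
2. For each period $i=1,\dots,L$:
   - **Placement phase:** Fill the caches according to $a$.
   - **Delivery phase:** In each slot $t$, deliver at rate $\rho(a,A_t)$ and record a minimizer $\gamma_t$ of (3). Let $g$ be the sum of these minimizers over the period.
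   - **Update:** If $\eta l_i\le1$, set $\tilde a_{n,j}=(a_{n,j}+\pi_j)e^{\eta g_{n,j}}-\pi_j$ and replace $a$ by $\arg\min_{a'\in\mathcal P}D(a',\tilde a)$. Otherwise keep $a$.

With this shift, the divergence of $a$ from the empty placement is bounded in terms of the memory that $a$ uses. This removes $N$ from the regret.

The projection is a smooth convex program in $NK$ variables. Each decision can therefore be computed to accuracy $\varepsilon$ in time polynomial in $N$, $K$ and $\log(T/\varepsilon)$, and we treat it as exact. Running time refers to these decisions. As in [1], the code itself uses exponentially many subfiles in $K$.

## IV. Main Results

### 1) Order-Optimality

**Theorem 1.** *For every placement $Z$ there is a layered placement $a\in\mathcal P$ such that*

$$\rho(a,A(x))\le4R(Z,x)\qquad\text{for every request pattern }x.$$

**Remark 1.** Taking expectations, layered placement is within a factor of 4 of the optimal expected rate for every request distribution that is invariant under permuting the users. The requests may be arbitrarily dependent, and there is no additive gap.

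### 2) Regret and Switching

**Theorem 2.** *On every request sequence, the cumulative delivery rate $C^{\rm alg}$ of Algorithm 1 satisfies*

$$C^{\rm alg}\le C^{\rm lay}+3K\sqrt{MQ}.$$

*Starting from empty caches, all its cache updates can be carried out by broadcasts of total rate at most $4K\sqrt{MT}$.*

**Corollary 1.** *With unrestricted switching,*

$$C^{\rm alg}\le\min\{C^{\rm sub},\,4C^*\}+3K\sqrt{MT}.$$

**Theorem 3.** *Let $N\ge2KM$, and let there be $L\ge M$ periods of equal length. Consider any online policy with uncoded placement, possibly randomized and with arbitrary delivery. On some request sequence, its expected cumulative rate is at least*

$$C^{\rm lay}+\frac{K+1}{8}\sqrt{MQ}.$$

**Remark 2.** With periods of length $l$, the regret against the subset oracle is at most $3K\sqrt{MlT}$. The bound in [1, Thm. 3] grows as $l\sqrt T$, with a coefficient exponential in $N$.

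**Remark 3.** Fix the patterns, and assign each slot's requests to the users independently and uniformly at random. An oracle that also sees these assignments pays at least $C^*-K\sqrt{N^KT}$ in expectation. Indeed, the number of occurrences of each profile has variance at most its mean. The expected absolute deviations of these numbers thus sum to at most $\sqrt{N^KT}$, and all rates are at most $K$. So the factor 4 also holds against this oracle, up to $\mathcal O(\sqrt T)$.

### 3) Limits of Subset Selection

**Theorem 4.** *Every request sequence satisfies $C^{\rm sub}\le KC^*$. Whenever $N>M\ge K$, there are arbitrarily long sequences with*

$$C^{\rm sub}=KC^{\rm lay}=KC^*=\Theta(T).$$

**Theorem 5.** *Computing $C^{\rm sub}$ is NP-hard, even for $K=2$. Unless NP = RP, no polynomial-time policy in the class of [1] has expected regret at most $N^cT^{1-\epsilon}$ against $C^{\rm sub}$, for any constants $c,\epsilon>0$.*

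## V. Conclusions and Future Work

Under adversarial patterns, a single stored subset can lose the entire multicasting gain, and the best subset is hard to find. Layered placements are within a factor of 4 of optimal, and they can be learned efficiently with regret of optimal order.

We do not know the best constant in Theorem 1. Theorem 3 does not cover policies with coded placement. Our policy also makes no use of the preferences of individual users, and we claim no constant factor against an oracle that can exploit them.

## VI. Appendix

### A. Proof of Proposition 1

Let $b$ be the array of layer sizes after demotion. The possible $b$ form a polytope $\mathcal B$, obtained by moving mass to lower layers within each row of $a$.

For each $j$, sort the sizes of the requested files as $b_{(1),j}\ge\dots\ge b_{(|A|),j}$, and put $b_{(|A|+1),j}=0$. The slice shared by exactly $m$ files has size $b_{(m),j}-b_{(m+1),j}$. By (2), layer $j$ costs $\sum_i c_{i,j}b_{(i),j}$. Since $c_{i,0}=1$, the total rate is

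$$|A|-\sum_{j=1}^K\sum_{i=1}^{|A|}(1-c_{i,j})\,b_{(i),j}=|A|-\min_{w\in\mathcal W_A}\langle w,b\rangle. \tag{4}$$

The equality follows from Birkhoff's theorem and the rearrangement inequality, because $1-c_{i,j}$ is nondecreasing in $i$.

For fixed $w$, the best demotion moves each unit of mass to the reachable layer of largest weight. The minimax theorem therefore gives

$$\max_{b\in\mathcal B}\min_{w\in\mathcal W_A}\langle w,b\rangle=\min_{w\in\mathcal W_A}\sum_{n\in A}\sum_j a_{n,j}\max_{j'\le j}w_{n,j'}=\min_{\gamma\in\mathcal G_A}\langle\gamma,a\rangle.$$

The right side is a linear program with $\mathcal O(K^3)$ variables and constraints. Dualizing the $K$ assignment problems on the left gives such a program for $b$. ∎

### B. Proof of Theorem 1

We need two lemmas. For $q\in[0,1]^N$ with $\sum_nq_n\le M$, define

$$a^q_{n,j}=\binom Kj q_n^j(1-q_n)^{K-j}.$$

Then $a^q\in\mathcal P$. It is the layered form of the decentralized placement in which each user stores a fraction $q_n$ of file $n$.

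**Lemma 1.** *Let $p\in(0,1]$ and $m=|\{n\in A:q_n\ge p\}|$. Then*

$$\rho(a^q,A)\le|A|-m+\sum_{i=1}^m(1-p)^i.$$

*Proof.* If $q_n\ge p$, then $\mathrm{Bin}(K,q_n)$ stochastically dominates $\mathrm{Bin}(K,p)$. So these $m$ rows can be demoted to $\mathrm{Bin}(K,p)$. Demote the other rows to layer 0, and substitute

$$\sum_{j=0}^K\binom Kjp^j(1-p)^{K-j}c_{i,j}=(1-p)^i$$

into (4). ∎

**Lemma 2.** *Suppose that users $k_1,\dots,k_J$ request distinct files $n_1,\dots,n_J$ in $d$. For any partition of $[J]$ into intervals $(b,e]$,*

$$R(Z,d)\ge\sum_{(b,e]}H\big(W_{n_{b+1}},\dots,W_{n_e}\mid Z_{k_1},\dots,Z_{k_e},W_{n_1},\dots,W_{n_b}\big).$$

*Proof.* Let $X$ be the message, and put $\Lambda_e=H(X\mid Z_{k_1},\dots,Z_{k_e},W_{n_1},\dots,W_{n_e})$. Add $Z_{k_{b+1}},\dots,Z_{k_e}$ to the conditioning in $\Lambda_b$. Then $X$ determines $W_{n_{b+1}},\dots,W_{n_e}$. By the chain rule, $\Lambda_b-\Lambda_e$ is at least the term for $(b,e]$. Sum over the intervals, and use $\Lambda_0\le R(Z,d)$ and $\Lambda_J\ge0$. ∎

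Now fix $Z$. Let $U_s$ be a uniformly random set of $s$ users. For $V\subseteq[N]$ put

$$\psi_s(V)=\frac1s\,\mathbb E_{U_s}H(Z_{U_s}\mid W_V).$$

Han's inequality [18] states that $\psi_s(V)$ is nonincreasing in $s$. Also $\psi_1(\emptyset)\le M$. Since the files are independent, every $B$ disjoint from $V$ satisfies

$$\mathbb E_{U_s}H(W_B\mid Z_{U_s},W_V)=|B|-s\big[\psi_s(V)-\psi_s(V\cup B)\big]. \tag{5}$$

*Step 1: Labeling the files.* For real $r\in[0,K]$, let $s(r)=\lfloor r/2\rfloor+1$, which is at most $K$. Call a nonempty set $B\subseteq[N]\setminus V$ *$r$-dense over $V$* if

$$\psi_{s(r)}(V)-\psi_{s(r)}(V\cup B)\ge\frac{|B|}{r+1}.$$

Start with $V_0=\emptyset$ and $r_0=0$. At step $h$, let $r_h$ be the least $r\in[r_{h-1},K]$ for which some set is $r$-dense over $V_{h-1}$. If such an $r$ exists, a least one does, because $s(\cdot)$ is right-continuous and there are finitely many sets. Choose such a set $B_h$ and put $V_h=V_{h-1}\cup B_h$. Stop when no such $r$ exists.

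Give each $n\in B_h$ the label $\lambda_n=r_h$, and give all remaining files the label $\infty$. Set $q_n=1/(\lambda_n+1)$.

*Step 2: Memory.* The numbers $s_h=s(r_h)$ are nondecreasing, so $\psi_{s_{h+1}}(V_h)\le\psi_{s_h}(V_h)$. Hence

$$\sum_nq_n=\sum_h\frac{|B_h|}{r_h+1}\le\sum_h\big[\psi_{s_h}(V_{h-1})-\psi_{s_h}(V_h)\big]\le\psi_1(\emptyset)\le M.$$

We take $a=a^q$, which depends only on $Z$.

*Step 3: Files with large labels.* For $r\in[0,K]$, let $V(r)=\{n:\lambda_n\le r\}$. This set equals $V_h$ for the last $h$ with $r_h\le r$. Either the procedure stopped there or $r_{h+1}>r$. In both cases no set is $r$-dense over $V(r)$. By (5), every $B$ disjoint from $V(r)$ satisfies

$$\mathbb E\,H(W_B\mid Z_{U_{s(r)}},W_{V(r)})\ge v(r)\,|B|,\qquad v(r):=1-\frac{s(r)}{r+1}. \tag{6}$$

*Step 4: Choosing requested files.* Fix a pattern $x$. Let $A=A(x)$ and $\rho=\rho(a^q,A)\le K$. We may assume $\rho>0$. Apply Lemma 1 with $p=1/(r+1)$, for which $\sum_{i\ge1}(1-p)^i=r$. This gives

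$$|A\setminus V(r)|\ge\rho-r\qquad\text{for all }r\in[0,K]. \tag{7}$$

Fix $\mu\in[0,\rho)$ and let $J=s(\mu)$, so that $\mu/2<J\le\mu/2+1$. Put $\tau_J=\mu$, and put $\tau_i=2i-1$ for $1\le i<J$. Then $\tau_i\in[0,K]$ and $s(\tau_i)=i$ for every $i\in[J]$.

We have $\rho-\tau_J>0$. For $i<J$, the inequality $\rho>2J-2$ gives $\rho-\tau_i>2(J-i)-1\ge J-i$. Since cardinalities are integers, (7) yields

$$|A\setminus V(\tau_i)|\ge J-i+1\qquad\text{for all }i\in[J]. \tag{8}$$

In particular $|A|\ge J$. Let $n_1,\dots,n_J$ be $J$ files of $A$ with the largest labels, listed in nondecreasing order of label. By (8), $n_i\notin V(\tau_i)$ for every $i$.

Partition $[J]$ from the right, starting with $e=J$. The files among $n_1,\dots,n_e$ that lie in $V(\tau_e)$ form an initial segment $n_1,\dots,n_b$ with $b<e$. Record the interval $(b,e]$, replace $e$ by $b$, and repeat until $e=0$.

*Step 5: The converse.* Assign the $K$ requests of $x$ to the users by a uniformly random bijection. The resulting profile is uniform among those with pattern $x$. Fix beforehand one request for each $n_i$, and let $k_i$ be the user who receives it. Then $\{k_1,\dots,k_e\}$ is distributed as $U_e$.

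Apply Lemma 2 with our partition and take expectations. In the term for $(b,e]$, enlarge the conditioning from $W_{n_1},\dots,W_{n_b}$ to $W_{V(\tau_e)}$. The files $n_{b+1},\dots,n_e$ lie outside $V(\tau_e)$, and $s(\tau_e)=e$, so (6) applies. Since $v(\tau_e)=1/2$ for $e<J$,

$$R(Z,x)\ge\sum_{(b,e]}(e-b)\,v(\tau_e)\ge\min\Big\{\frac J2,\ \frac{J(\mu+1-J)}{\mu+1}\Big\}.$$

The first entry exceeds $\mu/4$. The concave function $z\mapsto z(\mu+1-z)$ equals $\mu(\mu+2)/4$ at both ends of $[\mu/2,\mu/2+1]$, so the second entry is also at least $\mu/4$. Letting $\mu\uparrow\rho$ gives $R(Z,x)\ge\rho/4$. ∎

### C. Proof of Theorem 2 and Corollary 1

Fix $a^*\in\mathcal P$. Consider period $i$, with placement $a$ and next placement $a^+$. By (3),

$$\rho(a,A_t)-\rho(a^*,A_t)\le\langle\gamma_t,a^*-a\rangle.$$

So the regret in this period is at most $\langle g,a^*-a\rangle$. Let $h_n$ count the slots of the period in which file $n$ is requested. Then

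$$0\le g_{n,j}\le h_n\le l_i,\qquad\sum_nh_n\le Kl_i,\qquad\sum_j(a_{n,j}+\pi_j)\le2. \tag{9}$$

Suppose $\eta l_i\le1$. Substituting the definition of $\tilde a$ gives

$$\eta\langle g,a^*-a\rangle=D(a^*,a)-D(a^*,\tilde a)+\sum_{n,j}(a_{n,j}+\pi_j)\big(e^{\eta g_{n,j}}-1-\eta g_{n,j}\big).$$

We have $e^z-1-z\le\frac34z^2$ on $[0,1]$. By (9), the last sum is at most $\frac32\eta^2Kl_i^2$. The Pythagorean inequality for Bregman projections gives $D(a^*,a^+)\le D(a^*,\tilde a)$. The regret in the period is thus at most

$$\frac{D(a^*,a)-D(a^*,a^+)}{\eta}+\frac32\eta Kl_i^2. \tag{10}$$

If $\eta l_i>1$, then $a^+=a$ and the regret is at most $Kl_i\le\eta Kl_i^2$. So (10) holds in this case too.

Next, $\pi\ln(1+z/\pi)\le z$ for $z\ge0$, and $1+2^j\le3^j$. Therefore

$$D(a^*,0)\le\sum_{n,j}a^*_{n,j}\ln(1+2^j)\le(\ln3)\sum_{n,j}j\,a^*_{n,j}\le KM\ln3.$$

Summing (10) over the periods bounds the regret by $(\ln3+\frac32)K\sqrt{MQ}\le3K\sqrt{MQ}$.

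To pass from $a$ to $a^+$, first shrink the layers that decrease, taking equally from their pieces. Then grow the other layers with bits from layer 0, broadcasting each such bit once. This costs $\sum_{n,j}(a^+_{n,j}-a_{n,j})_+$.

When an update occurs, $a^+\le\tilde a$ coordinatewise. Otherwise, lowering a coordinate of $a^+$ to $\tilde a_{n,j}\ge0$ would stay in $\mathcal P$ and decrease $D(\cdot,\tilde a)$. Also $\tilde a\ge a$, and $e^z-1\le2z$ on $[0,1]$. By (9), the update costs at most

$$\sum_{n,j}(\tilde a_{n,j}-a_{n,j})\le4\eta Kl_i.$$

Since $Q\ge T$, the total is at most $4\eta KT\le4K\sqrt{MT}$. This proves Theorem 2.

Theorem 1 gives $C^{\rm lay}\le4C^*$. Lemma 1 with $p=M/|S|$ and $q=p\mathbf 1_S$ gives $\rho(a^q,A(x))\le\rho^{\rm sub}(S,x)$, so $C^{\rm lay}\le C^{\rm sub}$. Corollary 1 follows. ∎

### D. Proof of Theorem 3

We combine the converse for uncoded placement [16] with a balls-into-bins argument as in [13]. Form $2M$ disjoint groups of $K$ files. Independently for each period, choose a uniformly random group and assign its files to the users by a uniformly random bijection. Repeat this profile in all $l$ slots of the period.

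The policy's placement is independent of the profile $d$ of the current period. Condition on the placement, and let $y_{k,n}$ be the fraction of file $n$ stored by user $k$. Lemma 2 with singleton intervals gives

$$R(Z,d)\ge\sum_{i=1}^K\Big(1-\sum_{k\le i}y_{k,d_i}\Big).$$

Each $d_i$ is uniform on $2KM$ files, so $\mathbb E\,y_{k,d_i}\le1/(2K)$. The policy's expected cumulative rate is therefore at least $TK-T(K+1)/4$.

Split the groups into $M$ pairs. Let the oracle put the more frequently requested group of each pair entirely in layer 1. This placement lies in $\mathcal P$. By (2), it saves $(K+1)/2$ in every slot in which a stored group is requested.

For one pair, let $\Delta$ be the difference between the numbers of periods of its two groups, and put $\nu=L/M\ge1$. Then $\mathbb E\Delta^2=\nu$ and $\mathbb E\Delta^4\le\nu+3\nu^2\le4\nu^2$. By Hölder's inequality,

$$\mathbb E|\Delta|\ge\frac{(\mathbb E\Delta^2)^{3/2}}{(\mathbb E\Delta^4)^{1/2}}\ge\frac{\sqrt\nu}{2}.$$

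Stored groups are thus requested in at least $L/2+\sqrt{ML}/4$ periods in expectation. Since $l\sqrt{ML}=\sqrt{MQ}$,

$$\mathbb E\,C^{\rm lay}\le TK-\frac{T(K+1)}4-\frac{K+1}{8}\sqrt{MQ}.$$

Some sequence attains at least the expected difference. ∎

### E. Proof of Theorem 4

Given $Z$, put $y_n=\frac1K\sum_kI(W_n;Z_k)\in[0,1]$. Independence of the files gives $\sum_ny_n\le M$. Each request goes to a uniformly random user, so Lemma 2 with $J=1$ gives $R(Z,x)\ge1-y_n$ for every $n\in A(x)$. Hence

$$K\sum_tR(Z,x_t)\ge\sum_t\sum_{n\in A_t}(1-y_n).$$

Over all such $y$, the right side is minimized by the indicator of some set $S$ of size $M$. There it equals $\sum_t\rho^{\rm sub}(S,x_t)$. Thus $C^{\rm sub}\le KC^*$.

For equality, let $N>M\ge K$, and repeat the following cycle any number of times:

- In slot $i\in[M]$, the requests are for files $i,i+1,\dots,i+K-1$, reduced cyclically into $[M]$.
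- In each of the next $K(M+1)$ slots, all users request file $M+1$.

If $|S|>M$, each slot of the second kind costs at least $1-M/|S|\ge1/(M+1)$. If $|S|=M$, then $S$ omits a file of $[M+1]$, and that file is requested in at least $K$ slots of the cycle. So every subset pays at least $K$ per cycle.

Now put file $M+1$ entirely in layer $K$. Put a fraction $K/M$ of each file of $[M]$ in layer $K-1$, and the rest in layer $K$. Each cache holds $1+M(1-1/M)=M$ units. Slots of the second kind cost nothing. By (2), each slot of the first kind costs $(K/M)(1/K)=1/M$. The layered cost is thus at most 1 per cycle, and

$$C^{\rm sub}\ge KC^{\rm lay}\ge KC^*\ge C^{\rm sub}.\qquad∎$$

### F. Proof of Theorem 5

We reduce from deciding whether a graph $G=(V,E)$ has a clique of size $k$, where $2\le k\le|V|$. By adding a universal vertex if necessary, we may assume that $k$ is even. Put $M=k/2+1$ and $w=(2M+1)^2|V|^2$.

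Build a multigraph $G'$ as follows. Add two new vertices $u,v$, joined by $w$ parallel edges. Then attach new leaves to each vertex of $V$ until its degree is $w$. The files are the vertices of $G'$. Each of its $m$ edges is a slot in which the two endpoints are requested.

By (1), an edge with zero, one or two endpoints in $S$ costs $2$, $2-p$ or $2-2p-p(1-p)$, respectively. Let $\mathrm{vol}(S)$ be the sum of the degrees in $S$, and let $e(S)$ count the edges inside $S$. The total cost is $2m-\sigma(S)$, where

$$\sigma(S)=p\,\mathrm{vol}(S)+p(1-p)\,e(S).$$

We claim that $G$ has a $k$-clique if and only if some $S$ satisfies

$$\sigma(S)\ge Mw+\frac14\Big(w+\binom k2\Big). \tag{11}$$

A $k$-clique together with $u,v$ has $p=1/2$ and gives equality.

Conversely, let $S$ satisfy (11), and suppose it contains $z$ leaves. Then $p\,\mathrm{vol}(S)=Mw-pz(w-1)$, while the edges at these leaves contribute at most $pz$ to the second term of $\sigma(S)$. So the number $e'\le w+|E|$ of other edges inside $S$ satisfies

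$$4p(1-p)\,e'\ge w+\binom k2. \tag{12}$$

If $|S|\ne2M$, then $|1-2p|\ge1/(2M+1)$. The left side of (12) is then at most $(1-(2M+1)^{-2})(w+|E|)<w$, a contradiction. Hence $|S|=2M=k+2$ and $e'\ge w+\binom k2$. Since $w>|E|$, the set $S$ contains $u$ and $v$, and its other $k$ elements form a clique in $G$. This proves NP-hardness.

The online statement follows by the standard online-to-batch argument. Run the policy on $T$ independent uniformly random edges of $G'$, and let $S_t$ be its choices. Put $f(S)=2-\sigma(S)/m$. Since $S_t$ is independent of the edge in slot $t$, the assumed regret bound gives

$$\mathbb E\sum_{t=1}^T\big(f(S_t)-\min_Sf(S)\big)\le N^cT^{1-\epsilon}.$$

Each $f(S)$ is an integer multiple of $1/(m|S|^2)$, so distinct values differ by at least $1/(mN^4)$. By Markov's inequality, the probability that no $S_t$ is optimal is at most $mN^{c+4}T^{-\epsilon}$. This is below $1/3$ for some $T$ polynomial in $|V|$. Checking (11) for each $S_t$ then decides the clique problem in polynomial time with one-sided error, so NP = RP. ∎
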